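\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\card}{\mathop{\mathrm{card}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epr}{\hfill\rule{5pt}{7pt}\par\medskip}
\newtheorem{TH1}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Estimation of Structured Covariance Matrices\\ without Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Introduction.} Whitening, discriminant analysis and likelihood inference require the variances of linear combinations of the variables to be known in relative terms, the small ones as well as the large ones. The Kullback-Leibler divergence measures this kind of error, and \citet{RT} ([RT] below) proposed it as the guide for choosing a loss. They noted that it behaves like the squared Frobenius norm near the identity, and obtained minimax rates and sparsity oracle inequalities for that norm. Their classes, however, contain arbitrarily ill-conditioned matrices, for which a small Frobenius error says nothing about the divergence. Does the number of parameters still control the relative error when nothing is assumed about the eigenvalues?

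The answers we know of are partial. The rates of \citet{CZ} for Stein's loss need a spectrum bounded away from zero and infinity. For the linear covariance models of \citet{And}, the likelihood is well behaved when the sample size $n$ is a large multiple of the dimension $p$ \citep{ZUR}, but it is unbounded for $n<p$ even in the tridiagonal model \citep{DFKP}. \citet{DMR} obtain the total variation rate $\sqrt{D/n}$ for a graphical model with $D$ parameters, using that the log-density is linear in the precision matrix. When the covariance is parametrized instead, their argument and the bound of \citet{GJ} give $\sqrt{(D\log p)/n}$. Both statements are void for $D>n$, which is the usual situation in high dimension. Other results free of eigenvalue conditions rely on special structure, such as a known ordering of the variables \citep{Ver} or a Kronecker product \citep{FORW}, or recover a graph under a minimal edge strength \citep{MVL,KKMM}.

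We give a general answer in terms of the relative Frobenius loss
$$
d^2(S,S')=\big\|(S+S')^{-1/2}(S-S')(S+S')^{-1/2}\big\|^2\,.
$$
It is equivalent to the Kullback-Leibler divergence, except that no single direction can contribute more than one.
\begin{itemize}
\item[($a$)] {\it Polynomial models.} Suppose that $\Sigma$ or $\Sigma^{-1}$ is a polynomial of degree $\delta$ in $D$ unknown parameters. We construct an estimator such that
$$
E_\Sigma\, d^2(\hat\Sigma,\Sigma)\le C\,\frac{D\log(e\delta)}{n}\qquad\text{for all }n\ge1,\ p\ge 1,
$$
with an absolute constant $C$ (Theorem~\ref{TH:up}). No conditioning, identifiability or regularity is assumed. This covers all linear covariance models, graphical models, factor models and Kronecker products. The main tool is a bound on the Gaussian width of a family of resolvents that involves neither the size nor the norm of the matrices (Lemma~\ref{LEM:res}).
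\item[($b$)] {\it Approximate sparsity.} The estimator adapts to any countable collection of such models and satisfies an oracle inequality for every $\Sigma$. On the two $\ell_0$ classes of [RT] we obtain the minimax rate under $d^2$ for all sample sizes and sparsity levels.
\item[($c$)] {\it Kullback-Leibler divergence.} On the same classes the divergence itself has a phase transition. For correlation matrices with $k$ nonzero entries above the diagonal, its minimax rate is infinite if $n\le \min(k,p)-3$. The rate is $(k/n)\log(ep^2/k)$ once $n$ exceeds $\log p$ and a constant multiple of $\min(k,p)$. In particular, the cap on each direction in $d^2$ cannot be dropped from ($a$).
\end{itemize}

Throughout, $\|A\|$ is the Frobenius norm, $\|A\|_2$ the spectral norm, $|A|_0$ the number of nonzero off-diagonal entries, and $|x|$ the Euclidean norm of a vector. We write $\cC_{>0}$ for the positive definite $p\times p$ matrices, $\preceq$ for the semidefinite order and $P_\Sigma$ for $\cN_p(0,\Sigma)$. We observe $X_1,\dots,X_n$ i.i.d.\ from $P_\Sigma$ and set $\Sigma^*=n^{-1}\sum_iX_iX_i^\top$. Estimators of $\Sigma$ take values in $\cC_{>0}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $0/0=0$.

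\medskip

{\bf Relative Frobenius loss and divergence.} For $S,S'\in\cC_{>0}$, let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $S^{-1}S'$ and put $t_i=(\lambda_i-1)/(\lambda_i+1)$. Then $d^2(S,S')=\sum_it_i^2$. For $K\ge 1$, let $\nu_K(S,S')$ be the number of $\lambda_i$ outside $[1/K,K]$. Both $d$ and $\nu_K$ are symmetric and invariant under linear changes of variables. Note also that $\|S-S'\|\le\|S+S'\|_2\,d(S,S')$.

\begin{lem}\label{LEM:KL}
Let $S,S',S''\in\cC_{>0}$ and $K\ge1$.
\begin{itemize}
\item[(i)] We have $\nu_{K^2}(S,S'')\le\nu_K(S,S')+\nu_K(S',S'')$ and
$$d^2(S,S'')\le4d^2(S,S')+4d^2(S',S'')\,.$$
\item[(ii)] We have
$$
\frac12d^2(S,S')\le\sum_i(\sqrt{\lambda_i}-1)^2\le2\KL(P_{S'},P_S)\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\,.
$$
In particular, $\KL(P_{S'},P_S)\le2Kd^2(S,S')$ if $\nu_K(S,S')=0$.
\item[(iii)] The affinity $\int\sqrt{dP_SdP_{S'}}$ equals $\prod_i(1-t_i^2)^{1/4}\le e^{-d^2(S,S')/4}$. If a family of distributions has pairwise affinities at most $e^{-\beta}$, $\beta>0$, then for any distribution $Q$ at most $1+e^{\beta/2}$ of its members $P$ satisfy $\KL(P,Q)\le\beta/2$.
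\end{itemize}
\end{lem}
\noindent{\sc Proof.} (i) The number of $\lambda_i>K$ is the least codimension of a subspace on which $x^\top S'x\le Kx^\top Sx$, and similarly for $\lambda_i<1/K$. Intersecting subspaces gives the first claim. Since $|t_i|=\tanh(|\log\lambda_i|/2)$, we have $d^2=\int_0^\infty\nu_{e^{2s}}\,{\rm d}\tanh^2(s)$. The eigenvalues $\mu_i$ of $S^{-1}S''$ therefore satisfy $\sum_i\tanh^2(|\log\mu_i|/4)\le d^2(S,S')+d^2(S',S'')$. Conclude with $\tanh(2s)\le2\tanh(s)$.

(ii) Use $(\sqrt\lambda+1)^2\le2(\lambda+1)^2$, the identity $2\KL(P_{S'},P_S)=\sum_i(\lambda_i-1-\log\lambda_i)$, and $1-1/\lambda\le\log\lambda\le2(\sqrt\lambda-1)$.

(iii) The formula is a Gaussian integral. Suppose that $M$ members satisfy the inequality. By Jensen's inequality each has affinity at least $e^{-\beta/4}$ with $Q$. The Cauchy-Schwarz inequality, applied to the sum of their root densities, yields $M^2e^{-\beta/2}\le M+M(M-1)e^{-\beta}$. This rearranges to $M\le1+e^{\beta/2}$.
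\epr

If $d\le1/2$ then $\nu_3=0$, so that $d^2/4\le\KL\le6d^2$. By Pinsker's inequality the total variation distance is always at most $2d$. Unlike that distance, $d$ remains informative when it is large: for $0<\eps\le1$, the variances $x^\top Sx$ and $x^\top S'x$ agree within a factor $1+\eps$ on a subspace of codimension at most $9d^2/\eps^2$.

\medskip

{\bf Lower bounds for sparse correlation matrices.} Let $\cG^{(0)}(k)$, $1\le k\le p(p-1)/2$, be the set of $\Sigma\in\cC_{>0}$ with unit diagonal and $|\Sigma|_0\le2k$. Let $\cG^{(1)}(k)$, $2\le k\le p-1$, be the set of $\Sigma\in\cC_{>0}$ with unit diagonal and at most $k$ nonzero off-diagonal entries in each column. These are the classes $\cG_0^{(0)}(2k)$ and $\cG_0^{(1)}(k)$ of [RT]. Set $v^{(0)}=\min(k+1,p)$, $v^{(1)}=p$ and
$$
\varphi^{(0)}=\min\Big\{\frac kn\log\frac{ep^2}{k},\ v^{(0)}\Big\},\qquad
\varphi^{(1)}=\min\Big\{\frac{pk}n\log\frac{ep}{k},\ v^{(1)}\Big\}.
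$$
Below, $(\cG,v,\varphi)$ stands for either of the triples $(\cG^{(i)}(k),v^{(i)},\varphi^{(i)})$, and $\hat P$ ranges over all estimators of the distribution, Gaussian or not.

\begin{TH1}\label{TH:low}
There are absolute constants $c,p_0>0$ such that, for $n\ge1$ and $p\ge p_0$,
\begin{equation}\label{EQ:low1}
\inf_{\hat\Sigma}\sup_{\Sigma\in\cG}P_\Sigma\big(d^2(\hat\Sigma,\Sigma)\ge c\varphi\big)\ge\frac12,\qquad
\inf_{\hat P}\sup_{\Sigma\in\cG}P_\Sigma\big(\KL(P_\Sigma,\hat P)\ge c\varphi\big)\ge\frac12.
\end{equation}
Moreover, if $n\le v-3$ then, for every $K\ge1$,
\begin{equation}\label{EQ:low2}
\inf_{\hat\Sigma}\sup_{\Sigma\in\cG}P_\Sigma\Big(\nu_K(\hat\Sigma,\Sigma)\ge\frac{v}{48n}\Big)=1,\qquad
\inf_{\hat P}\sup_{\Sigma\in\cG}P_\Sigma\big(\KL(P_\Sigma,\hat P)>K\big)=1,
\end{equation}
and this remains true if $\Sigma$ is known to be tridiagonal.
\end{TH1}
\noindent{\sc Proof.} We begin with \eqref{EQ:low1}, which follows the packing approach of [RT]. Let $b_0\ge256$ be a large integer, $p_0=2b_0$ and $h=\lfloor p/2\rfloor$. Consider integers $1\le s\le h/b_0$, $b=\lfloor h/s\rfloor$ and $1\le r\le b/2$. Take $s$ left groups and $s$ right groups of $b$ indices each, all disjoint. For every pair of a left and a right group, match the first $r$ indices of the left group injectively into the right group. This gives a bipartite graph with degrees at most $s$ and $L=s^2r$ edges.

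Such a graph is encoded by a word of length $L$ on $b$ letters. There are at least $(b/2)^L$ admissible words, and a Hamming ball of radius $L/2$ contains at most $2^Lb^{L/2}$ words. Greedy selection thus yields at least $b^{L/4}$ graphs, any two of which differ in more than $L/2$ edges. By \citet{MSS}, every bipartite graph with degrees at most $s$ has a signed adjacency matrix $A$ with $\|A\|_2\le2\sqrt s$. Fix one for each selected graph, and let $\cN$ be the family of matrices
$$
\Sigma=I_p+aA,\qquad a^2=\frac1{100}\min\Big(\frac{\log b}{n},\frac1s\Big).
$$
Their spectra lie in $[1/2,3/2]$. Hence, for distinct $\Sigma,\Sigma'\in\cN$,
$$
d^2(\Sigma,\Sigma')\ge\frac{a^2L}{9},\qquad n\KL(P_\Sigma,P_{I_p})\le2na^2L\le\frac{L\log b}{50}.
$$
By Lemma~\ref{LEM:KL}, a given matrix or distribution has loss less than $a^2L/72$ for at most $M=2b^{L/100}$ members of $\cN$. By Fano's inequality for lists, the average probability of such a loss is at most
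$$
\frac{(L\log b)/50+\log2}{\log(\card\cN/M)}\le\frac12
$$
for $b_0$ large enough. It remains to choose $s$ and $r$. For $\cG^{(0)}(k)$ with $k\le h/2$, take $s=1$ and $r=k$. In the other cases take $r=\lfloor b/2\rfloor$, with $s=\lfloor\min(2k/h,h/b_0)\rfloor$ for $\cG^{(0)}(k)$ and $s=\lfloor\min(k,h/b_0)\rfloor$ for $\cG^{(1)}(k)$. Each time $\cN\subset\cG$ and $100a^2L=\min\{(L\log b)/n,sr\}\ge c\varphi$.

We turn to \eqref{EQ:low2}. Here constants may depend on everything except a parameter $\eps$ that tends to zero. For $w\in[1,2]^q$, consider the path on $q+2$ vertices with edge weights $1,w_1,\dots,w_q$. Let $A_w$ be its weighted adjacency matrix and $H_w$ the diagonal matrix of weighted degrees. The normalized Laplacian $L_w=I-H_w^{-1/2}A_wH_w^{-1/2}$ is tridiagonal, with unit diagonal and spectrum in $[0,2]$. Its kernel is spanned by the unit vector $z_w$ proportional to the square roots of the degrees. By compactness its other eigenvalues are at least $c$. The degrees are the ratios $z_{w,i}^2/z_{w,1}^2$, so $w$ is a Lipschitz function of $z_w$. The matrices $\Gamma_w=(1-\eps)L_w+\eps I$ therefore satisfy
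$$
z_w^\top\Gamma_wz_w=\eps,\qquad z_w^\top\Gamma_{w'}z_w\ge c\big(1-\langle z_w,z_{w'}\rangle^2\big)\ge c|w-w'|^2.
$$
Let $\cW\subset[1,2]^q$ be a grid of mesh $C\sqrt\eps$, so that $\card\cW\ge c\eps^{-q/2}$. For $C$ large, distinct points of $\cW$ have $\nu_{K^2}(\Gamma_w,\Gamma_{w'})\ge1$ and affinity at most $e^{-2K}$.

Suppose that $B(q+2)\le v$. Let $\cN\subset\cG$ consist of the block diagonal matrices with $B$ blocks $\Gamma_w$, $w\in\cW$, followed by an identity block. Under each of them, the density of the sample is at most $C\eps^{-nB/2}$ times its density under $2I_p$. Consequently, if every decision is correct for at most $M$ members of $\cN$, the average probability of a correct decision is at most
\begin{equation}\label{EQ:count}
C\eps^{-nB/2}M(\card\cW)^{-B}.
\end{equation}
For the second claim in \eqref{EQ:low2}, take $B=1$ and $q=n+1$. Lemma~\ref{LEM:KL}(iii) gives $M\le1+e^K$, and \eqref{EQ:count} tends to zero.

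For the first claim, call $\hat\Sigma$ correct if $\nu_K(\hat\Sigma,\Sigma)\le j$. By Lemma~\ref{LEM:KL}(i), two matrices for which it is correct differ in at most $2j$ blocks. So $M\le2^B(\card\cW)^{2j}$, and \eqref{EQ:count} tends to zero whenever $q(B-2j)>nB$. If $v<6n$, take $B=1$, $q=n+1$ and $j=0$. Otherwise take $B=\lfloor v/(6n)\rfloor$, $q=4n$ and $j=\lfloor B/4\rfloor$. In both cases $j+1\ge v/(48n)$.
\epr

Thus every estimator can be wrong by an arbitrarily large factor in about $v/n$ directions. An upper bound has to tolerate such directions and count them, and the next three lemmas serve this purpose.

\medskip

{\bf Gaussian width of resolvents.} We use two facts from algebraic geometry.
\begin{itemize}
\item[(F1)] A system of $D+q$ polynomial equations in $(\theta,z)\in\CC^D\times\CC^q$, each of degree at most $\delta$ in $\theta$ and at most one in $z$, has at most $\delta^D\binom{D+q}{D}$ isolated solutions. This is the multihomogeneous B\'ezout bound \citep{MS}.
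\item[(F2)] The polynomials of degree at most $J$, restricted to an irreducible variety $V\subset\CC^N$ of dimension $D'$, form a space of dimension at most $\binom{J+D'}{D'}\deg V$ \citep{Cha}.
\end{itemize}
In this part $D,\delta\ge1$, and $g$ and $\xi$ are standard Gaussian vectors in $\R^N$. The passage from a dimension count to a supremum through high moments follows an idea of \citet{Bar}. Related covering bounds for varieties are given by \citet{ZK}.

\begin{lem}\label{LEM:rat}
Let $B(\theta)\in\R^{q\times q}$, $U(\theta)\in\R^{N\times q}$, $b(\theta)\in\R^q$ and $u(\theta)\in\R^N$ have entries that are polynomials of degree at most $\delta$ in $\theta\in\R^D$. Set $y=u+UB^{-1}b$ where $\det B\ne0$. Then
$$
\E\sup_\theta\frac{|\langle g,y(\theta)\rangle|}{|y(\theta)|}\le C\sqrt{D\log\big(e\delta(1+q/D)\big)}\,.
$$
\end{lem}
\noindent{\sc Proof.} Let $V$ be the Zariski closure of the image under $y$ of $\{\theta\in\CC^D:\det B(\theta)\ne0\}$. It is irreducible, of dimension $D'\le D$. Over a dense open subset of $V$, the fibers of $y$ are nonempty and have pure dimension $D-D'$. A generic affine subspace $H$ of codimension $D'$ meets $V$ in $\deg V$ points, all in this subset. A generic affine subspace $H'\subset\CC^D$ of codimension $D-D'$ meets each of the corresponding fibers in a finite nonempty set. Hence the system of $D+q$ equations
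$$
B(\theta)z=b(\theta),\qquad u(\theta)+U(\theta)z\in H,\qquad\theta\in H'
$$
has finitely many solutions in the open set $\det B\neq0$, and at least $\deg V$ of them. By (F1), $\deg V\le\delta^D\binom{D+q}{D}\le e^J$, where $J=\lceil D\log(e\delta(1+q/D))\rceil\ge D$.

Consider the unit vectors $\omega=y(\theta)/|y(\theta)|$ for real $\theta$. By (F2), the tensors $\omega^{\otimes J}$ span a space of dimension $L\le\binom{J+D}{D}e^J\le(4e)^J$. Choose $\omega_1,\dots,\omega_L$ among these vectors so that the volume spanned by their tensors is at least half of its supremum. By Cramer's rule, every $\omega^{\otimes J}$ is a combination of the $\omega_l^{\otimes J}$ with coefficients in $[-2,2]$. Taking the inner product with $g^{\otimes J}$, we get
$$
\E\sup_\omega|\langle g,\omega\rangle|^J\le2\sum_{l=1}^L\E|\langle g,\omega_l\rangle|^J\le2(4e)^JJ^{J/2}.
$$
Jensen's inequality completes the proof.
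\epr

Now let $\Delta(\theta)$ be a symmetric $N\times N$ matrix whose entries are polynomials of degree at most $\delta$ in $\theta\in\R^D$, and define
$$
\cT(\Delta)=\big\{\Delta(\theta)(I+\Delta(\theta))^{-1}:\ \Delta(\theta)\succeq-I/2\big\}.
$$
Its elements $T$ are symmetric with $\|T\|_2\le1$. Lemma~\ref{LEM:rat} applies to $Tx$ with $q=N$. The next lemma replaces $N$ by $\|T\|^2$. It solves a small random linear system to handle the large eigenvalues of $\Delta$, and a fixed point iteration handles the others.

\begin{lem}\label{LEM:res}
For every $x\in\R^N$ and $m\ge D$,
$$
\E\sup_{T\in\cT(\Delta),\ \|T\|^2\le m}\frac{|\langle g,Tx\rangle|}{|Tx|}\le C\sqrt{D\log(e\delta m/D)}\,.
$$
\end{lem}
\noindent{\sc Proof.} By separability it is enough to treat a finite set of values of $\theta$ with $Tx\ne0$. Replacing $\Delta$ by $\Delta+sI$ and letting $s\downarrow0$, we may assume that $\Delta(\theta)$ is invertible on this set, at the price of having only $\|T\|^2\le2m$. Let $\ell=\lceil C_1m\rceil$ for a large absolute constant $C_1$. If $2\ell>N$, Lemma~\ref{LEM:rat} gives the result directly, so assume that $2\ell\le N$.

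Fix $\theta$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Delta=\Delta(\theta)$. Since $\min(|\mu|,1)\le2|\mu|/(1+\mu)$ for $\mu\ge-1/2$, we have $\sum_i\min(\sigma_i^2,1)\le8m$. For $C_1>8$ this implies $\sigma_{\ell+1}^2\le8m/\ell$ and $\sum_{i>\ell}\sigma_i^2\le8m$. Let $G$ be an $N\times2\ell$ standard Gaussian matrix independent of $g$. Let $\Pi$ be the orthogonal projector onto the range of $\Delta G$, and put $R=(I-\Pi)\Delta$. Theorem~10.6 of \citet{HMT} states that
$$
\E\|R\|_2\le\Big(1+\sqrt{\frac{\ell}{\ell-1}}\Big)\sigma_{\ell+1}+e\sqrt{\frac2\ell}\Big(\sum_{i>\ell}\sigma_i^2\Big)^{1/2}.
$$
The right-hand side is at most $7\sqrt{8m/\ell}\le1/12$ for $C_1$ large. Say that $G$ is {\it good for} $\theta$ if it has rank $2\ell$ and $\|R\|_2\le1/6$. For each $\theta$, this has probability at least $1/2$.

Suppose that $G$ is good for $\theta$. The vector $y=Tx$ solves $y=\Delta(x-y)$. Starting from $y_0=0$, define $y_j\in\R^N$ and $z_j\in\R^{2\ell}$ by
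\begin{equation}\label{EQ:iter}
y_j=\Delta(x-y_{j-1})+\Delta Gz_j,\qquad(\Delta G)^\top\big[y_j-\Delta(x-y_j)\big]=0.
\end{equation}
These equations say that $(I-\Pi)y_j=R(x-y_{j-1})$ and $\Pi y_j=\Pi\Delta(x-y_j)$, which is equivalent to
$$
(I+\Delta-R)y_j=\Delta x-Ry_{j-1}.
$$
The singular values of $I+\Delta-R$ are at least $1/3$, and $\Delta G$ is injective. So \eqref{EQ:iter} has exactly one solution. Moreover $(I+\Delta-R)(y_j-y)=-R(y_{j-1}-y)$, whence $|y_j-y|\le2^{-j}|y|$ and
\begin{equation}\label{EQ:tel}
y=\sum_{j\ge1}(y_j-y_{j-1}),\qquad|y_j-y_{j-1}|\le3\cdot2^{-j}|y|.
\end{equation}

Now fix $G$ and let $\theta$ vary. By the first equation in \eqref{EQ:iter} and induction, $y_j$ is an affine function of $(z_1,\dots,z_j)$ whose coefficients are polynomials of degree at most $j\delta$ in $\theta$. The second equations, for the indices $1,\dots,j$, then form a square linear system in these $2j\ell$ unknowns, with coefficients of degree at most $(j+2)\delta$. This system is nonsingular whenever $G$ is good for $\theta$, because its solution is unique. Let $W_j$ be the maximum of $|\langle g,y_j-y_{j-1}\rangle|/|y_j-y_{j-1}|$ over those $\theta$, with $W_j=0$ if there are none. By Lemma~\ref{LEM:rat},
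$$
\E[W_j\,|\,G]\le C\sqrt{D\log\big(e(j+2)\delta(1+2j\ell/D)\big)}\le C\sqrt{jD\log(e\delta m/D)}\,.
$$
By \eqref{EQ:tel}, for every $\theta$,
$$
\frac{|\langle g,Tx\rangle|}{|Tx|}\,\mathbf 1\{G\text{ is good for }\theta\}\le3\sum_{j\ge1}2^{-j}W_j.
$$
Averaging over $G$ gives $|\langle g,Tx\rangle|/|Tx|\le6\sum_j2^{-j}\E[W_j\,|\,g]$. This bound does not depend on $\theta$, and its expectation has the required size.
\epr

We deduce a uniform bound for quadratic forms. The symmetrization with a negative quadratic term is in the spirit of \citet{LRS}.

\begin{lem}\label{LEM:chaos}
For every $0<\eta\le1$ there is a constant $C_\eta$, depending only on $\eta$, such that for all $u\ge0$, with probability at least $1-e^{-u}$,
$$
|\xi^\top T\xi-\tr(T)|\le\eta|T\xi|^2+2\eta\|T\|^2+C_\eta\big(D\log(e\delta)+u\big),\qquad\forall\ T\in\cT(\Delta).
$$
\end{lem}
\noindent{\sc Proof.} Let $\xi'$ be an independent copy of $\xi$. Then $x=(\xi+\xi')/\sqrt2$ and $g=(\xi-\xi')/\sqrt2$ are independent standard Gaussian vectors, with
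$$
\xi^\top T\xi-\xi'^\top T\xi'=2\langle g,Tx\rangle,\qquad|Tx|^2\le|T\xi|^2+|T\xi'|^2.
$$
Let $V_j$ be the supremum in Lemma~\ref{LEM:res} for $m=jD$. If $\|T\|^2\le jD$, then
$$
|\xi^\top T\xi-\xi'^\top T\xi'|-\eta|T\xi|^2-\eta|T\xi'|^2\le2V_j|Tx|-\eta|Tx|^2\le V_j^2/\eta.
$$
Take the expectation over $\xi'$, and for each $T$ choose $j\ge 1$ with $(j-1)D\le\|T\|^2\le jD$. We obtain
\begin{align*}
Z&:=\sup_{T\in\cT(\Delta)}\big\{|\xi^\top T\xi-\tr(T)|-\eta|T\xi|^2-2\eta\|T\|^2\big\}\\
&\ \le\ \sup_{j\ge1}\big\{\E[V_j^2\,|\,\xi]/\eta-\eta(j-1)D\big\}.
\end{align*}
Given $x$, the variable $V_j$ is a 1-Lipschitz function of $g$. Gaussian concentration gives $\E\exp\{(V_j-\E[V_j|x])_+^2/4\}\le2$, so Lemma~\ref{LEM:res} yields $\E e^{V_j^2/8}\le2(e\delta j)^{CD}$. By Jensen's inequality,
$$
\E e^{\eta Z/8}\le2\sum_{j\ge1}(e\delta j)^{CD}e^{-\eta^2(j-1)D/8}\le2(e\delta)^{CD}\Big(\sum_{j\ge1}j^Ce^{-\eta^2(j-1)/8}\Big)^D.
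$$
Markov's inequality finishes the proof.
\epr

{\bf Oracle inequalities and optimal rates.} We call $\cM\subset\cC_{>0}$ a {\it $(D,\delta)$-model} if either $\cM$ or $\{S^{-1}:S\in\cM\}$ lies in the image of a polynomial map of degree at most $\delta$ from $\R^D$ to the symmetric matrices. Let $(\cM_j)$ be a countable collection of $(D_j,\delta_j)$-models with $D_j,\delta_j\ge1$, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. For $S\in\cM=\bigcup_j\cM_j$, set
$$
\pen(S)=\inf\big\{D_j\log(e\delta_j)+\log(1/\pi_j):\ S\in\cM_j\big\}.
$$
We compare two candidates through the statistic
$$
\Phi(S,S')=\tr\big[(S+S')^{-1}(S'-S)(S+S')^{-1}(2\Sigma^*-S-S')\big]=-\Phi(S',S).
$$
It is proportional to the derivative of the log-likelihood at the midpoint of $S$ and $S'$, in the direction $S'-S$. Its mean is $-d^2(S,S')$ if $\Sigma=S$. Let $\hat\Sigma$ minimize over $\cM$, up to an error $1/n$, the criterion
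$$
\Upsilon(S)=\sup_{S'\in\cM}\Big\{\Phi(S,S')-\frac{C_0}{n}\pen(S')\Big\}+\frac{C_0}{n}\pen(S).
$$
This min-max construction is modeled on the $\rho$-estimators of \citet{BBS}. Their test bounds the influence of each observation, whereas $\Phi$ bounds the weight of each direction. To ensure measurability we replace each model by a countable dense subset, which does not change the right-hand sides below.

\begin{TH1}\label{TH:up}
There are absolute constants $C_0,C$ such that, for all $n\ge1$, $p\ge1$ and $\Sigma\in\cC_{>0}$,
\begin{equation}\label{EQ:up}
E_\Sigma\,d^2(\hat\Sigma,\Sigma)\le C\inf_{S\in\cM}\Big\{\KL(P_\Sigma,P_S)+\frac{\pen(S)}{n}\Big\}.
\end{equation}
Moreover, for every $u\ge0$, with probability at least $1-3e^{-u}$,
\begin{equation}\label{EQ:up2}
d^2(\hat\Sigma,\Sigma)\le C\inf_{S\in\cM}\Big\{\Big(1+\frac un\Big)\KL(P_\Sigma,P_S)+\frac{\pen(S)+u}{n}\Big\}.
\end{equation}
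\end{TH1}
\noindent{\sc Proof.} Fix $S\in\cM$, and put $\Gamma=S^{-1/2}\Sigma S^{-1/2}$ and $\kappa=\KL(P_\Sigma,P_S)$. Stack the vectors $S^{-1/2}X_i$ into $x\in\R^{np}$. Then $x=\xi+\zeta$, where $\xi$ is standard Gaussian and $\zeta=[I_n\otimes(\Gamma^{1/2}-I_p)]\xi$. By Lemma~\ref{LEM:KL}(ii), $\|\Gamma^{1/2}-I_p\|^2\le2\kappa$. Gaussian concentration therefore gives, with probability at least $1-e^{-u}$,
\begin{equation}\label{EQ:zeta}
|\zeta|^2\le2\kappa(\sqrt n+\sqrt{2u})^2\le4\kappa(n+2u).
\end{equation}
For $S'\in\cM$, let $\Lambda=S^{-1/2}S'S^{-1/2}$ and $T=I_n\otimes(\Lambda-I_p)(\Lambda+I_p)^{-1}$. Since $T-T^2=2I_n\otimes(\Lambda-I_p)(\Lambda+I_p)^{-2}$, we have
$$
n\Phi(S,S')=x^\top(T-T^2)x-\tr(T),\qquad\|T\|^2=nd^2(S,S').
$$
Expand $x=\xi+\zeta$, and use $\|I-T\|_2\le2$ and $T-T^2\preceq I$. This gives
\begin{align}
n\Phi(S,S')&\le\xi^\top T\xi-\tr(T)-|T\xi|^2+4|\zeta|\,|T\xi|+|\zeta|^2\nonumber\\
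&\le\xi^\top T\xi-\tr(T)-\tfrac12|T\xi|^2+9|\zeta|^2.\label{EQ:exp}
\end{align}

Let $S'$ range over $\cM_j$. Put $\Delta=I_n\otimes(\Lambda-I_p)/2$ if this model parametrizes the covariance, and $\Delta=I_n\otimes(\Lambda^{-1}-I_p)/2$ if it parametrizes the inverse. In both cases $\Delta$ is a polynomial of degree at most $\delta_j$ in $D_j$ parameters, $\Delta\succeq-I/2$, and $T=\pm\Delta(I+\Delta)^{-1}$. Apply Lemma~\ref{LEM:chaos} to $\Delta^2$ with $\eta=1/4$ and to $\Delta$ with $\eta=1/204$, each time with $u+\log(1/\pi_j)$ in place of $u$. With probability at least $1-2e^{-u}$, both conclusions hold for all $j$. We work on this event and write $\gamma_j=D_j\log(e\delta_j)+\log(1/\pi_j)+u$.

The matrix $\tilde T=\Delta^2(I+\Delta^2)^{-1}$ satisfies $\tilde T^2\preceq\tilde T$, so the first conclusion gives
$$
\tr(\tilde T)-\xi^\top\tilde T\xi\le\tfrac14\xi^\top\tilde T\xi+\tfrac12\tr(\tilde T)+C\gamma_j.
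$$
For $\mu\ge-1/2$ we have $(1+\mu^2)/5\le(1+\mu)^2\le2(1+\mu^2)$. Hence $\tilde T/2\preceq T^2\preceq5\tilde T$, and the last display implies
\begin{equation}\label{EQ:iso}
\|T\|^2\le25|T\xi|^2+C\gamma_j.
\end{equation}
The second conclusion and \eqref{EQ:iso} yield $|\xi^\top T\xi-\tr(T)|\le|T\xi|^2/4+C\gamma_j$. Insert this in \eqref{EQ:exp} and use \eqref{EQ:iso} again. We find an absolute constant $C_0$ such that
$$
\Phi(S,S')\le-\frac{d^2(S,S')}{100}+\frac{C_0}{n}\pen(S')+r,\qquad\forall\ S'\in\cM,
$$
where $r=(9|\zeta|^2+C_0u)/n$. It follows that $\Upsilon(S)\le r+C_0\pen(S)/n$. By antisymmetry, it also follows that
$$
\Upsilon(\hat\Sigma)\ge-\Phi(S,\hat\Sigma)+\frac{C_0}{n}\big(\pen(\hat\Sigma)-\pen(S)\big)\ge\frac{d^2(S,\hat\Sigma)}{100}-r-\frac{C_0}{n}\pen(S).
$$
Since $\Upsilon(\hat\Sigma)\le\Upsilon(S)+1/n$ and $\pen(S)\ge1$, we get $d^2(S,\hat\Sigma)\le C(r+\pen(S)/n)$. By Lemma~\ref{LEM:KL}, $d^2(\hat\Sigma,\Sigma)\le4d^2(S,\hat\Sigma)+16\kappa$. Together with \eqref{EQ:zeta}, this proves the bound in \eqref{EQ:up2} for the fixed matrix $S$. Choosing $S$ within a factor two of the infimum gives \eqref{EQ:up2}. Integrating over $u$ for fixed $S$ gives \eqref{EQ:up}.
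\epr

With a single model containing $\Sigma$, \eqref{EQ:up} is the bound announced in ($a$). For instance, $D$ variance components are estimated with risk $CD/n$ whatever the design matrices are, and a model with $r$ factors and unknown noise variances with risk $Cp(r+1)/n$. In any model of bounded degree, $CD/\eps^2$ observations suffice for accuracy $\eps$ in total variation. For sparse matrices we obtain the following counterpart of Theorem~2 in [RT].

\begin{cor}\label{COR:sparse}
There is an estimator $\hat\Sigma$ such that, for every $\Sigma\in\cC_{>0}$,
$$
E_\Sigma\,d^2(\hat\Sigma,\Sigma)\le C\inf_S\Big\{\KL(P_\Sigma,P_S)+\frac{1+|S|_0\log(ep^2/|S|_0)}{n}\Big\},
$$
where $S$ ranges over the matrices in $\cC_{>0}$ with unit diagonal and $0\log\infty=0$. For $p\ge p_0$ and all $n$ and $k$, the minimax risk under $d^2$ on $\cG^{(i)}(k)$ is of order $\varphi^{(i)}$, $i=0,1$.
\end{cor}
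\noindent{\sc Proof.} The correlation matrices supported on a given set of $l$ positions above the diagonal form a $(\max(l,1),1)$-model. Give it the weight $2^{-l-1}\binom{p(p-1)/2}{l}^{-1}$ and apply \eqref{EQ:up}. On $\cG$ this bounds the risk by a multiple of the first term in $\varphi$. The second term is attained by the constant estimator, since $d^2(I_p,\Sigma)\le{\rm rank}(\Sigma-I_p)\le2v$. The lower bound is \eqref{EQ:low1}.
\epr

If the variances are unknown, the same proof applies with the term $1/n$ replaced by $p/n$. It then also gives the risk $C(p+k\log(ep^2/k))/n$ when $|\Sigma^{-1}|_0\le k$, and when $\Sigma^{-1}=A^\top A$ with $|A|_0\le k$. The last case is a system of structural equations with independent errors and an unknown, possibly cyclic, graph. We now return to the divergence itself.

\begin{cor}\label{COR:KL}
There are absolute constants $C',C$ such that, if $n\ge\max(C'v,\log p)$, some estimator $\hat P$ satisfies
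$$
\sup_{\Sigma\in\cG}P_\Sigma\big(\KL(P_\Sigma,\hat P)>C\varphi\big)\le1/10.
$$
\end{cor}
\noindent{\sc Proof.} Under these conditions $\varphi$ is of the order of its first term. Hence the number $M$ of supports allowed in $\cG$ satisfies $\log M\le Cn\varphi$. Each support $J$ has at most $Cn\varphi$ elements and involves a set $V$ of at most $2v$ variables.

For each $J$, compute from the first half of the sample the estimator $\hat\Sigma_J$ of Theorem~\ref{TH:up} for the single model of correlation matrices supported on $J$. Restrict the minimization to those $S$ whose $V\times V$ block satisfies $\Sigma_V^*/4\preceq S_V\preceq4\Sigma_V^*$, and take $\hat\Sigma_J=I_p$ if there are none.

Let $J$ be the true support. For $C'$ large, $\Sigma_V/2\preceq\Sigma_V^*\preceq2\Sigma_V$ with probability at least $0.99$, by the usual bound on the singular values of a Gaussian matrix. On this event a fixed element $S$ of the model, chosen close enough to $\Sigma$, meets the restriction, and $\nu_8(\hat\Sigma_J,\Sigma)=0$. The proof of Theorem~\ref{TH:up} uses the minimization only through $\Upsilon(\hat\Sigma)\le\Upsilon(S)+1/n$, so it still applies. With probability at least $0.98$ we thus have
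$$
\KL(P_\Sigma,P_{\hat\Sigma_J})\le16\,d^2(\hat\Sigma_J,\Sigma)\le C\varphi.
$$
Given $M$ distributions $Q_l$ and $n'$ independent observations from $P$, the progressive mixture $\hat P$ satisfies $\E\,\KL(P,\hat P)\le\min_l\KL(P,Q_l)+(\log M)/(n'+1)$ \citep{Yan}. Apply it to the distributions $P_{\hat\Sigma_J}$ with the second half of the sample, and use Markov's inequality conditionally on the first half.
\epr

Corollary~\ref{COR:KL} and Theorem~\ref{TH:low} establish the phase transition in ($c$), with rates understood in probability. On $\cG^{(1)}(k)$ it occurs at $n$ of order $p$, however small $k\ge2$ is. By Corollary~\ref{COR:sparse}, on the other hand, $n\gg k\log(ep/k)$ observations already give the right variances on a subspace of dimension $(1-o(1))p$.

The factor $\log(e\delta)$ in Theorem~\ref{TH:up} cannot be removed. Indeed, let $F$ be a matrix polynomial in one variable that interpolates the matrices $e_ie_j^\top+e_je_i^\top$, $i<j$. The map $(\theta,\theta')\mapsto I_p+\sum_{l\le k}\theta_lF(\theta'_l)$ shows that $\cG^{(0)}(k)$ is itself a $(2k,p^2)$-model, while its minimax risk is of order $(k\log p)/n$ for $k\le p$ and $n\ge\log p$.

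Unlike the Frobenius oracle inequality of [RT], ours has a leading constant larger than one and is proved for Gaussian observations. The estimator does not identify the few directions in which it fails, and we do not claim that it can be computed in polynomial time.

\end{document}
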